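# DECONVOLUTION ON AN INTERVAL: ILL-POSEDNESS, MINIMAX RISK AND BOUNDARY ECHOES

Claude

*Autonomous unpublished manuscript*

A function on an interval is to be estimated from its convolution with a known kernel, observed with Gaussian errors on a bounded window. Nothing is assumed periodic. Neither the decay of the Fourier transform of the kernel nor that of the singular values determines the attainable rate. A dichotomy is proved for injective convolutions with a piecewise smooth kernel whose knots lie in an arithmetic progression, and for all piecewise smooth causal kernels observed on the interval itself. Either no algebraic rate is attainable, or the degree of ill-posedness is given by a pole of a series built from the jumps of the kernel. In the second case the minimax risk over a Sobolev ball is found with its exact constant, and regularization attains the rate. The degree can exceed the Fourier exponent by an arbitrarily large amount. For a triangular kernel, the boundary bias of the regularized estimate recurs, with the same order, at an interior point.

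**1. Introduction and summary.** We study the recovery of a function $f$ on $I=[0,1]$ from

$$x_k=(Af)(t_k)+\varepsilon_k,\quad k=1,\dots,n,\qquad (Af)(t)=\int_0^1w(t-s)f(s)\,ds.\tag{1.1}$$

The window $J$ is a compact interval cut into $n$ equal cells, $t_k$ is a point of the $k$th cell, and the errors are independent $N(0,\sigma^2)$. The real kernel $w$ is known. Only its values on $J-I$ matter, so we take it to have compact support. We regard $A$ as a map from $L^2(I)$ to $L^2(J)$ and write $\|\cdot\|$ for $L^2$ norms and operator norms. For an integer $m\ge1$, the regularized estimate $g$ minimizes

$$\frac{|J|}{n}\sum_{k=1}^n\{x_k-(Ag)(t_k)\}^2+\lambda\|g^{(m)}\|^2,\tag{1.2}$$

and the minimax risk is

$$r_n=\inf_{\hat f}\sup_{f\in W}E\|\hat f-f\|^2,\qquad W=\{f\in H^m(I):\|f\|^2+\|f^{(m)}\|^2\le L^2\}.$$

Rice and Rosenblatt (1983) analyzed (1.2) for $m=2$ and a periodically extended kernel with nonzero Fourier coefficients of order $|k|^{-\beta}$. Their rates depend on the kernel through $\beta$ alone, and for smooth $f$ the bias is dominated by the ends of the interval unless $f$ satisfies boundary conditions. They regarded the periodic extension as artificial. They computed one noncircular example, with a triangular kernel, and saw an effect only at the endpoint where $f''\ne0$.

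Fourier decay has remained the usual measure of difficulty (Fan, 1991), with corrections for Fourier zeros on the circle (Johnstone and Raimondo, 2004) and on the line (Belomestny and Goldenshluger, 2021). General theories either describe smoothness by eigenfunctions adapted to $A$ or compare $\|Af\|$ from both sides with a negative norm; see Natterer (1984), Nychka and Cox (1989) and Mair and Ruymgaart (1996). Exact constants are known for diagonal problems (Pinsker, 1980; Cavalier and Tsybakov, 2002) and for nonperiodic regression (Nussbaum, 1985). Closest to our setting, Abramovich, Pensky and Rozenholc (2013) find minimax rates for causal kernels. Their assumptions exclude any singularity as strong as the one at the origin, and the Fourier exponent again results.

We shall see that on an interval the answer can be quite different. The kernels $t$ and $\frac15-t$ on $[0,\frac15]$ have Fourier transforms of the same modulus, without real zeros, and singular values of the same order. For $m=2$ and $J=I$ their minimax rates are $n^{-4/17}$ and $n^{-4/7}$.

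Except in Theorem 2(ii), $w$ is *piecewise smooth*: it is $C^\infty$ off a finite set, and all its derivatives have one-sided limits. Let $c_{a,j}$, $j\ge1$, be the jump of $w^{(j-1)}$ at $a$. Call $a$ a *knot* if some $c_{a,j}\neq0$, and call the least such $j$ its *order* $\beta_a$. The least order $\beta$ of a knot is the exponent of decay of the Fourier transform $\hat w$. Extend functions by zero, define $S_a:L^2(I)\to L^2(J)$ by $(S_af)(t)=f(t-a)$, and form the formal power series

$$M(z)=\sum_{j\ge1}z^jM_j,\qquad M_j=\sum_ac_{a,j}S_a,\qquad M^\#(z)=\sum_{j\geq1}(-z)^jM_j^*.\tag{1.3}$$

Suppose that the knots lie in a progression $a_0+d\mathbb Z$. This holds for every kernel with at most two knots and every spline with rational knots. Then $M(z)$ is a family of finite Toeplitz matrices $M_s(z)$, $s\in\mathbb R/d\mathbb Z$. The columns are indexed by $y\in(s+d\mathbb Z)\cap I$, the rows by $t\in(s+a_0+d\mathbb Z)\cap J$, and the entries are $\sum_jc_{t-y,j}z^j$. The matrix is constant on each of at most four open arcs of values of $s$, whose endpoints we ignore. This representation of shifts is standard for differential-difference equations (Skubachevskii, 1997).

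We consider three conditions.

**(A)** The knots lie in an arithmetic progression, and every $M_s(z)$ has linearly independent columns over the formal Laurent series.

**(B)** $J=I$, $0$ is a knot, and for some real $\kappa$ every other knot satisfies $\beta_a>\beta_0+\kappa a$.

**(C)** $\|M_\beta f\|\ge c\|f\|$ for some $c>0$ and all $f$.

In (B) and (C) the knots need not be commensurable.

A *difference operator* between the $L^2$ spaces of two intervals is a finite sum $(Bf)(t)=\sum_a\rho_a(t)f(t-a)$, where $\rho_a$ is a real step function that vanishes unless $t-a$ is in the domain. When the intervals coincide put $\tau(B)=\int\rho_0$. Testing on short intervals gives $|\rho_0|\le\|B\|$, so $\tau$ extends to norm limits. Under each of (A), (B), (C) we show that

$$\{M^\#(z)M(z)\}^{-1}=(-1)^\gamma z^{-2\gamma}\{\Gamma+O(z)\},\qquad K=\tau(\Gamma)>0,\tag{1.4}$$

for an integer $\gamma\ge\beta$. This defines $\gamma$ and $K$. Under (A) they are found by inverting at most four matrices.

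THEOREM 1. *Let $A$ be injective and let (A), (B) or (C) hold. Then, as $n\to\infty$,*

$$r_n=\{1+o(1)\}\frac{2m+2\gamma+1}{2\gamma+1}\,L^2\Lambda_n^{-2m},\qquad \Lambda_n^{2m+2\gamma+1}=\frac{\pi(m+2\gamma+1)(2m+2\gamma+1)L^2n}{mK\sigma^2|J|}.$$

THEOREM 2. (i) *If the knots lie in an arithmetic progression and (A) fails, then $n^\delta r_n\to\infty$ for every $\delta>0$.*

(ii) *Let $w$ be any compactly supported $L^2$ kernel and let $\alpha>0$. Let $Z_\alpha$ be the set of $x$ for which no $\psi\in C_c^\infty$ with $\psi(x)\ne0$ has $\widehat{\psi w}(\xi)=O(|\xi|^{-\alpha})$. If some compact $X\subset(0,1)$ satisfies $|(X+Z_\alpha)\cap J|<|X|$, then $r_n\ge cn^{-2m/(2m+2\alpha+1)}$.*

Part (ii) resembles the necessary condition in Hall's marriage theorem. The singularities of $w$ must carry each part of $I$ onto at least as large a part of the window.

Suppose that $J=I$ and that $w$ is *causal*, that is, zero on the negative axis. If $0$ is a knot, then (B) holds with $\kappa$ large and negative, and $A$ is injective by Titchmarsh's convolution theorem. If $0$ is not a knot, Theorem 2(ii) applies for every $\alpha$, with $X$ a short interval near 1. Thus all piecewise smooth causal kernels are classified.

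Under (C) we have $\gamma=\beta$. Under (B), $\gamma$ generically solves a longest path problem.

THEOREM 3. *Under (B),*

$$\gamma\le\beta_0+\max\sum_{i=1}^k(\beta_0-\beta_{a_i}).$$

*The maximum is over $k\ge0$ and sequences of nonzero knots whose partial sums $0,a_1,a_1+a_2,\dots$ lie in an interval of length less than 1. For given knots and orders, equality holds whenever the leading jumps $c_{a,\beta_a}$ lie outside the zero set of a certain nonzero polynomial.*

We next turn to the regularized estimate and its bias $b=Eg-f$.

THEOREM 4. *Under the assumptions of Theorem 1, let $h=\lambda^{1/(2m+2\gamma)}\to0$ and $nh^\gamma\to\infty$. Then, for $f\in H^m$,*

$$\int_0^1\operatorname{Var}g(t)\,dt\asymp n^{-1}h^{-2\gamma-1},\qquad\|b\|^2\le Ch^{2m}\|f^{(m)}\|^2.$$

*In particular, $h\asymp\Lambda_n^{-1}$ gives the minimax rate. If $f\in H^{2m}$ and $f^{(m+i)}$ vanishes at 0 and 1 for $0\le i<p$, then $\|b\|^2=O(h^{2m+2p+1})$ when $0\le p<m$, and $\|b\|^2=O(h^{4m})$ when $p=m$.*

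For $m=2$ these are the exponents in Theorems 5 and 6 of Rice and Rosenblatt, with $\gamma$ in place of $\beta$. Even when $\gamma=\beta$, however, the dominant bias need not stay at the boundary.

THEOREM 5. *Let $J=I$, $m=2$ and $w(t)=(a-|t|)_+$ with $0<a<1$. Let $t^*$ be the largest multiple of $a$ less than 1. Suppose that $f\in H^4$, $f''(0)\ne0$, $\lambda\to0$ and $\lambda n^4\to\infty$. Then for every neighborhood $G$ in $I$ of either $0$ or $t^*$,*

$$\int_Gb^2\asymp\int_0^1b^2\asymp\lambda^{5/8}.$$

We do not determine the risk for incommensurable knots outside (B) and (C). That case includes the periodic boxcar of irrational width, where Diophantine effects alter the rate (Johnstone and Raimondo, 2004).

Several ideas used below have deterministic precedents. The order of a pole counts the differentiations needed to invert a finite-dimensional linear system (Sain and Massey, 1969). Delay equations of advanced type lose a derivative at each step (Bellman and Cooke, 1963), and solutions of differential-difference equations can be singular at translates of the endpoints (Skubachevskii, 1997). Condition (C) is related to the Fredholm theory of convolutions with almost periodic symbols (Böttcher, Karlovich and Spitkovsky, 2002). The filter and the prior in Section 5 are adapted from Pinsker (1980).

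**2. Examples.** We take $J=I$ unless otherwise stated, and write $D$ for differentiation.

First let $w(t)=t$ on $[0,a]$ and $w=0$ elsewhere, with $0<a<1$ and $N=\lceil1/a\rceil$. The transform $\hat w(\xi)=\xi^{-2}\{e^{-ia\xi}(1+ia\xi)-1\}$ has no real zeros, and its modulus is of exact order $|\xi|^{-1}$ at infinity. So the circular problem has degree 1. On the interval $S_a^N=0$, and

$$M(z)=z^2-(az+z^2)S_a,\qquad M(z)^{-1}=z^{-2}\sum_{k=0}^{N-1}(1+a/z)^kS_a^k.$$

Hence

$$\gamma=N+1,\qquad K=a^{2N-2}\{1-(N-1)a\}.$$

The degree tends to infinity as the kernel narrows. The reversed ramp $a-t$ has the same $|\hat w|$, but $M_1=aS_0$ and $\gamma=1$. Both operators have $k$th singular value of order $1/k$, since each is indefinite integration composed with the sum of $M_1$ and a compact operator. Taking $a=1/5$ gives the rates quoted in Section 1.

The loss for the first ramp is not confined to the endpoint. Let $m=2$ and $a=1/N$. Any open interval in $(\frac12,1)$ contains an open interval $G\subset(ka,(k+1)a)$ with $k\ge(N-1)/2$. Let $u(t)=\chi(t)\sin\Lambda t$, where $0\ne\chi\in C_c^\infty(G-ka)$, and put

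$$f=\Lambda^{-N-3}\sum_{j=0}^{N-1}D^2(1+aD)^ju(\cdot-ja).$$

Since $D^2w=\delta_0-\delta_a-a\delta_a'$, the convolution telescopes, and $Af=\Lambda^{-N-3}u$ on $I$. Also $f$ is bounded in $H^2$, and $\int_Gf^2\asymp\Lambda^{-2(N+1-k)}\ge\Lambda^{-N-3}$. Take $\Lambda^{2N+6}=n$. For small $c$ the functions $\pm cf$ lie in $W$, and their Kullback–Leibler distance is bounded. By the two-point bound (Tsybakov, 2009, Chapter 2), the minimax risk on $G$ alone is at least $c'n^{-1/2}$. The circular rate $n^{-4/7}$ is therefore unattainable on every subinterval of $(\frac12,1)$, however large $N$ is.

The window can be chosen to prevent such losses. Suppose that $J\supset I+a$, where $a$ is the smallest or the largest knot of order $\beta$. On $I+a$, $M_\beta$ is a nonzero multiple of a shift composed with the identity plus a nilpotent operator, so (C) holds. For the first ramp, sliding the window to $[a,1+a]$ restores $\gamma=1$.

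Next let $w(t)=(a-|t|)_+$. Since $\hat w>0$ almost everywhere, $\langle Af,f\rangle>0$ for $f\ne0$, and $A$ is injective. Each $M_s(z)$ equals $-z^2T$, where $T$ is tridiagonal with 2 on the diagonal and $-1$ beside it. Thus $\gamma=2$, and for $a=1/N$,

$$K=N^{-1}\operatorname{tr}T^{-2}=(N+2)(2N^2+4N+9)/180.$$

The circular version of this problem is not even identifiable, because the Fourier coefficients vanish at the nonzero multiples of $N$. Up to a constant factor, the kernel in Figure 4 of Rice and Rosenblatt is the case $N=5$. Theorem 5 shows that, as $\lambda\to0$, the effect they saw at 0 is accompanied by one of the same order at 0.8.

Finally let $w$ be a normal density truncated to $[-a,a]$. The knots lie in $a+2a\mathbb Z$. The matrix $M_s$ has $N(s)$ columns and $N(s+a)$ rows, where $N(s)$ counts the points of $(s+2a\mathbb Z)\cap I$. If $1/(2a)$ is not an integer, $N(s)$ takes its larger value on a proper arc, so $N(s)>N(s+a)$ on some arc. By Theorem 2(i), no algebraic rate is then attainable.

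**3. Inversion of the series and a stability inequality.** This section contains the proof of Theorem 3 and four lemmas. Difference operators are closed under sums, products and adjoints, and

$$\tau(BB^*)=\tau(B^*B)=\sum_a\int\rho_a^2.$$

LEMMA 1. *Under (A), (B) or (C), formula (1.4) holds. For every $\varepsilon>0$ there is a polynomial $Q(z)=\sum_{i=0}^\gamma z^iQ_i$, with difference operators $Q_i:L^2(J)\to L^2(I)$, such that*

$$Q(z)M(z)=z^\gamma P+O(z^{\gamma+1}),\qquad M(z)Q(z)=z^\gamma\Pi+O(z^{\gamma+1}),\tag{3.1}$$

*where $\|P-1\|\le\varepsilon$, $\|\Pi\|\le1$ and $|\tau(Q_0Q_0^*)-K|\le\varepsilon$.*

Assume (A). For a nonzero vector $v$ of real Laurent series, $M_sv=z^k\{y+O(z)\}$ with $y\neq0$. The series $(M_sv)^\#M_sv$ begins with $(-1)^kz^{2k}|y|^2$, so $M_s^\#M_s$ is invertible. Put $M^+=(M^\#M)^{-1}M^\#$. Its coefficients are matrices that are constant on arcs, and hence are difference operators.

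We have $M^+M=1$, and $H=MM^+$ satisfies $H^\#H=H$. A pole of $H$ of order $k>0$ would give $H^\#H$ a pole of order $2k$. So $H$ is a power series and $H(0)$ is an orthogonal projection. Write $M^+=z^{-\gamma}\sum_{i\ge0}z^iQ_i$ with $Q_0\ne0$, and truncate the sum. This gives (3.1) with $P=1$ and $\Pi=H(0)$. Since $(M^\#M)^{-1}=M^+(M^+)^\#$, formula (1.4) holds with $\Gamma=Q_0Q_0^*$.

Assume (B), and put $\mu_a(z)=\sum_jc_{a,j}z^j$. Consider the Neumann series

$$M^{-1}=\frac1{\mu_0}\sum_{k\ge0}\ \sum_{a_1,\dots,a_k\ne0}\ \prod_{i=1}^k\Big(-\frac{\mu_{a_i}}{\mu_0}\Big)S_{a_k}\cdots S_{a_1}.\tag{3.2}$$

The product of shifts is nonzero exactly for the sequences allowed in Theorem 3. For these $|\sum a_i|<1$, so

$$\sum_i(\beta_{a_i}-\beta_0)\ge k\min_{a\ne0}(\beta_a-\beta_0-\kappa a)-|\kappa|.$$

The right side tends to infinity with $k$. Thus each power of $z$ receives finitely many terms, and (3.2) is a two-sided Laurent inverse whose coefficients are difference operators. We finish as before, with $M^+=M^{-1}$.

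The bound in Theorem 3 can be read from (3.2). The coefficient of the extreme power is $1/c_{0,\beta_0}$ times an operator-valued polynomial in the ratios $-c_{a,\beta_a}/c_{0,\beta_0}$. This polynomial is nonzero when all the ratios are positive, because shifts preserve positivity. Theorem 3 follows.

Assume (C), and put $V=M_\beta^*M_\beta$. Then (1.4) holds with $\gamma=\beta$ and $\Gamma=V^{-1}$. Since $\tau$ is a positive functional, $K\ge\|V\|^{-1}$. Take $Q=p(V)M_\beta^*$, where the polynomial $p$ is uniformly close to $1/x$ on the spectrum of $V$ and satisfies $0\le xp(x)\le1$ there. All the assertions follow. In each case $\gamma\ge\beta$ because $M=O(z^\beta)$. This proves Lemma 1.

We now pass from series to functions. Given finitely many difference operators on $L^2(X)$, call a finite set $F\subset X$ *fine* if it contains the endpoints of $X$ and has the following property. On each component $\Delta$ of $X\setminus F$, every operator acts as a fixed linear combination of translations, and the translates of $\Delta$ that occur are disjoint subintervals of the target. Fine sets exist, and remain fine when enlarged. On $C_c^\infty(X\setminus F)$ the operators commute with $D$ and produce smooth functions vanishing near the ends of the target. On such test functions define

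$$\mathcal Q=\sum_{i=0}^\gamma Q_iD^{\gamma-i},\qquad\mathcal Q^\dagger=\sum_{i=0}^\gamma Q_i^*(-D)^{\gamma-i}.$$

Let $A^{[p]}$ be the operator (1.1) whose kernel is the piecewise $p$th derivative $w^{[p]}$. This kernel is bounded, so $A^{[p]}$ is compact.

LEMMA 2. *The first identity in (3.1) implies*

$$\langle Af,\mathcal Q^\dagger v\rangle=\langle(P+R)f,v\rangle,\qquad R=\sum_iQ_iA^{[\gamma-i]},\tag{3.3}$$

*for $f\in L^2(I)$ and test functions $v$. The second implies*

$$A\mathcal Qu=\Pi u+R'u,\qquad R'=\sum_iA^{[\gamma-i]}Q_i,\tag{3.4}$$

*for test functions $u$. The latter implication holds for any positive integer $\gamma$ and any interval as the domain of the $Q_i$.*

As distributions, $D^pw=\sum_{j=1}^p\sum_ac_{a,j}\delta_a^{(p-j)}+w^{[p]}$. For smooth $y$ supported in the interior of $I$, respectively of $J$, this gives

$$AD^py=\sum_{j=1}^pM_jD^{p-j}y+A^{[p]}y,$$

$$\langle Af,(-D)^py\rangle=\sum_{j=1}^p\langle M_jf,(-D)^{p-j}y\rangle+\langle A^{[p]}f,y\rangle.$$

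Take $p=\gamma-i$, and $y=Q_iu$ or $y=Q_i^*v$. Summing over $i$ and collecting the terms with equal $i+j$ proves the lemma.

The same formula for $D^pw$ shows that

$$(A^{[p]}f)'=M_{p+1}f+A^{[p+1]}f.\tag{3.5}$$

In particular $A$ maps $L^2(I)$ boundedly into $H^1(J)$. If $A_nf$ is the step function equal to $(Af)(t_k)$ on the $k$th cell, it follows that

$$\|A_n-A\|\le C/n.\tag{3.6}$$

We shall use two standard facts. On a fixed bounded interval, for $0\le j<p$ and $0<h\le1$,

$$h^j\|u^{(j)}\|+h^{j+1/2}\sup|u^{(j)}|\le C(\|u\|+h^p\|u^{(p)}\|).\tag{3.7}$$

If $R$ is compact and $A$ is injective, then for every $\eta>0$

$$\|Rf\|\le\eta\|f\|+C_\eta\|Af\|.\tag{3.8}$$

Indeed, unit vectors with $Af_k\to0$ tend weakly to zero, and then $Rf_k\to0$.

LEMMA 3. *Under the assumptions of Theorem 1, for all sufficiently small $h$ and all $f\in H^m(I)$,*

$$\|f\|\le C\{h^{-\gamma}\|Af\|+h^m\|f^{(m)}\|\}.$$

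Take $\varepsilon=\frac12$ in Lemma 1 and put $u=(P+R)f$. By (3.5) we may enlarge the fine set $F\subset I$ so that $\|u\|_{H^m(\Delta)}\le C\|f\|_{H^m}$ on each component $\Delta$. By (3.3) and Poincaré's inequality,

$$|\langle u,v\rangle|\le C\|Af\|\,\|v^{(\gamma)}\|,\qquad v\in C_c^\infty(\Delta).$$

The Riesz theorem gives a function $U$ on $\Delta$ with $U^{(\gamma)}=u$ and $\|U\|\le C\|Af\|$. Apply (3.7) to $U$, with $j=\gamma$ and $p=\gamma+m$, and sum over the components. We obtain

$$\|u\|\le C(h^{-\gamma}\|Af\|+h^m\|f\|_{H^m}).$$

Now $\|f\|\le2\|u\|+2\|Rf\|$. Use (3.8) with $\eta=\frac14$ and the bound $\|f\|_{H^m}\le C(\|f\|+\|f^{(m)}\|)$. For small $h$ the multiples of $\|f\|$ can be absorbed on the left, which proves the lemma.

Next we construct a substitute for the Fourier basis. Let $F$ be fine. On each component $\Delta=(l,l+|\Delta|)$ take the functions $(2/|\Delta|)^{1/2}\sin\xi(t-l)$, where $\xi$ runs through the positive multiples of $\pi/|\Delta|$. Together they form an orthonormal basis $e_k$, with frequencies $\xi_k$. For each $j$, the piecewise derivatives $e_{k,j}=\xi_k^{-j}e_k^{(j)}$ are orthonormal too. Fix a test function $\chi$ with $0\le\chi\le1$.

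LEMMA 4. *With $Q$ as in Lemma 1, let $\phi_k=\xi_k^{-\gamma}\mathcal Q(\chi e_k)$ for all $k$, or $\phi_k=\xi_k^{-\gamma}\mathcal Q^\dagger(\chi e_k)$ for all $k$. For fixed $j\geq0$ and bounded piecewise continuous $p$, as $\Lambda\to\infty$,*

$$\Big\|\sum_{\xi_k\le\Lambda}\theta_k\phi_k^{(j)}\Big\|^2\le C\Lambda^{2j}\sum\theta_k^2,\tag{3.9}$$

$$\frac1\Lambda\sum_{\xi_k\le\Lambda}p(\xi_k/\Lambda)\,\xi_k^{-2j}\|\phi_k^{(j)}\|^2\to\frac{K_\chi}\pi\int_0^1p.\tag{3.10}$$

*Here $K_\chi$ increases to $\tau(Q_0Q_0^*)$ as $\chi$ increases to 1. In the first case, if $0<\eta<1$ is fixed and $\Lambda^\gamma/n\to0$, then uniformly in $\theta$*

$$\Big\|A_n\sum_{\eta\Lambda\le\xi_k\le\Lambda}\theta_k\phi_k\Big\|^2\le\{1+o(1)\}\sum\xi_k^{-2\gamma}\theta_k^2.\tag{3.11}$$

It is enough to treat the first case, since the second has the same form. By Leibniz's rule, $\phi_k^{(j)}$ is a fixed linear combination of terms $\xi_k^{l-\gamma}Q_i(\chi^{(r)}e_{k,l})$ with $l\le\gamma+j$. This gives (3.9).

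The only term with $l=\gamma+j$ is $\xi_k^jQ_0(\chi e_{k,\gamma+j})$. For $u$ supported in $\Delta$ we have $\|Q_0u\|^2=\kappa_\Delta\|u\|^2$, where $\sum\kappa_\Delta|\Delta|=\tau(Q_0Q_0^*)$. By the Riemann–Lebesgue lemma, along the indices belonging to $\Delta$,

$$\xi_k^{-2j}\|\phi_k^{(j)}\|^2\to\kappa_\Delta|\Delta|^{-1}\int_\Delta\chi^2.$$

These frequencies are spaced $\pi/|\Delta|$ apart, so (3.10) holds with $K_\chi=\sum\kappa_\Delta\int_\Delta\chi^2$.

For (3.11) put $y=\sum\xi_k^{-\gamma}\theta_ke_k$. By (3.4), $A\sum\theta_k\phi_k=\Pi(\chi y)+R'(\chi y)$. The first term has norm at most $\|y\|$. The second has norm $o(\|y\|)$, because $R'$ is compact and only frequencies above $\eta\Lambda$ occur. By (3.6) and (3.9), replacing $A$ by $A_n$ adds $O(\Lambda^\gamma\|y\|/n)$. This proves Lemma 4.

**4. The regularized estimate.** Here we prove Theorems 4 and 5. Let $Y=A_nf+\zeta$ be the step function of the data, and put $\nu=\sigma^2|J|/n$. Then $\operatorname{Var}\langle\zeta,y\rangle\le\nu\|y\|^2$, with equality if $y$ is constant on cells. Put

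$$q(u,v)=\langle A_nu,A_nv\rangle+\lambda\langle u^{(m)},v^{(m)}\rangle,\qquad q(v)=q(v,v).$$

Since $nh^\gamma\to\infty$, (3.6) allows us to replace $A$ by $A_n$ in Lemma 3. Together with (3.6) and (3.7), this gives, for large $n$ and $j<m$,

$$\|v\|^2\le Ch^{-2\gamma}q(v),\qquad\sup|v^{(j)}|^2\le Ch^{-2\gamma-2j-1}q(v),\qquad\|Av\|^2\le Cq(v).\tag{4.1}$$

Thus $g$ is uniquely defined, and for all $v\in H^m$

$$q(g-Eg,v)=\langle\zeta,A_nv\rangle,\qquad q(b,v)=-\lambda\langle f^{(m)},v^{(m)}\rangle.\tag{4.2}$$

Taking $v=b$ gives $q(b)\le\lambda\|f^{(m)}\|^2$, and hence the first bound on the bias. For $f\in H^{2m}$,

$$\langle f^{(m)},b^{(m)}\rangle=\sum_{i=0}^{m-1}(-1)^i\big[f^{(m+i)}b^{(m-1-i)}\big]_0^1+(-1)^m\langle f^{(2m)},b\rangle.$$

If the terms with $i<p$ vanish, (4.1) and (4.2) give

$$q(b)=O(h^{2\gamma+2m+2p+1})\ \text{ for }p<m,\qquad q(b)=O(h^{2\gamma+4m})\ \text{ for }p=m.\tag{4.3}$$

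The remaining bounds on the bias follow from (4.1).

Suppose that a linear functional satisfies $\ell(v)^2\le c_\ell\, q(v)$. Then $\ell=q(\cdot,u)$ with $q(u)\le c_\ell$, so $\operatorname{Var}\ell(g)=\nu\|A_nu\|^2\le\nu c_\ell$. Apply this to $v(t)$ and to $(Av)(t)$, noting that

$$\sup|Av|^2\le C\|Av\|\,\|Av\|_{H^1}\le Ch^{-\gamma}q(v).$$

We find

$$\sup_t\operatorname{Var}g(t)\le C\nu h^{-2\gamma-1},\qquad E\|A(g-f)\|^2\le C(\lambda\|f^{(m)}\|^2+\nu h^{-\gamma}).\tag{4.4}$$

For the lower bound on the variance write $g=\mathcal GY$. The integrated variance is $\nu\|\mathcal G\|_{HS}^2$, where the Hilbert–Schmidt norm is taken on step functions. Use the first system of Lemma 4, with $K_\chi>0$, $\Lambda=\delta/h$ and $\Lambda/2\le\xi_k\le\Lambda$. The bias bound says that $\|\mathcal GA_n\phi_k-\phi_k\|\le Ch^m\|\phi_k^{(m)}\|\le C\delta^m$. For small fixed $\delta$, (3.10) and (3.11) therefore give

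$$c\Lambda\le\sum\|\mathcal GA_n\phi_k\|^2\le C\Lambda^{-2\gamma}\|\mathcal G\|_{HS}^2.$$

This completes the proof of Theorem 4.

In Theorem 5 we have $\gamma=2$, $\lambda=h^8$ and $t^*=(N-1)a$, where $N=\lceil1/a\rceil$. By (4.3), $q(b)=O(h^9)$ and $\|b\|^2=O(h^5)$. Only the lower bound remains. For $j=0,\dots,N-1$ and $0<y<(1-t^*)/h$ put

$$B_j(y)=h^{-2}b(ja+hy),\qquad U_j(y)=h^{-4}(Ab)(ja+hy).$$

The vectors $B$, $B''$ and $U$ are bounded in $L^2$. Since $D^2w=\delta_{-a}-2\delta_0+\delta_a$, they satisfy $U''=-TB$, where $T$ is the $N\times N$ tridiagonal matrix of Section 2.

From any subsequence we can extract another along which $B$, $B''$ and $U$ converge weakly on bounded intervals. The limits, again denoted $B$ and $U$, lie in $L^2(0,\infty)$ and satisfy $U''=-TB$. By weak lower semicontinuity of the norm, it suffices to show that neither $B_0$ nor $B_{N-1}$ vanishes identically in the limit.

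Let $V_j\in C_c^\infty(0,\infty)$ for $j\ge1$, and let $V_0\in C_c^\infty[0,\infty)$ with $V_0(0)=V_0'(0)=0$. Extend these functions by zero and put

$$v(s)=\sum_jV_j''\{(s-ja)/h\}.$$

For small $h$ this function is supported in $I$ and smooth on $I$. On the whole line it is the second distributional derivative of $h^2\sum_jV_j\{(s-ja)/h\}$. Therefore $(Av)(ja+hy)=-h^2(TV)_j(y)$, and $Av$ vanishes elsewhere in $I$.

Insert $v$ in the second equation of (4.2). Replacing $A_n$ by $A$ makes an error $O(h^5/n)=o(h^7)$. Dividing by $h^7$ and passing to the limit, we get

$$-\langle U,TV\rangle+\langle B'',V^{(4)}\rangle=f''(0)V_0'''(0).\tag{4.5}$$

If $B=0$, then $U$ is linear and square integrable, so $U=0$. This contradicts (4.5), and hence $B\ne0$.

Taking $V$ supported in $(0,\infty)$ gives $B^{(6)}=TU$, so $B^{(8)}=-T^2B$. The matrix $T$ has distinct positive eigenvalues $\omega_k$, with eigenvectors

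$$p_k=\big(\sin\{(j+1)k\pi/(N+1)\}\big)_{j=0}^{N-1},\qquad k=1,\dots,N.$$

Their first and last entries are nonzero. Write $B=\sum\psi_kp_k$. Then $D^8\psi_k=-\omega_k^2\psi_k$, so the nonzero $\psi_k$ are linearly independent. Hence $B_0\ne0$ and $B_{N-1}\ne0$, which proves Theorem 5.

**5. The minimax risk.** We first prove Theorem 1. Put

$$I_1=\int_0^1x^{2\gamma}(1-x^m)\,dx=\frac m{(2\gamma+1)(m+2\gamma+1)},$$

$$I_2=\int_0^1x^{2\gamma+m}(1-x^m)\,dx=\frac m{(m+2\gamma+1)(2m+2\gamma+1)}.$$

The definition of $\Lambda_n$ and the asserted value $r_n^*$ of the risk can be written as

$$\frac{K\nu}\pi\Lambda_n^{2m+2\gamma+1}I_2=L^2,\qquad r_n^*=\frac{K\nu}\pi\Lambda_n^{2\gamma+1}I_1.\tag{5.1}$$

*The upper bound.* Let $\Lambda=\Lambda_n$. Fix small $\delta$ and $\varepsilon$, take $Q$ from Lemma 1, and use the second system of Lemma 4, so that $\chi$ and $e_k$ are functions on $I$. Let $g$ be the regularized estimate with $h=\delta/\Lambda$. We estimate $\theta_k=\langle\chi f,e_k\rangle$ by

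$$\hat\theta_k=\xi_k^\gamma\langle Y,\phi_k\rangle+\langle(1-P-R)g,\chi e_k\rangle,$$

and put

$$\hat f=(1-\chi)g+\sum\ell_k\hat\theta_ke_k.$$

Here $\ell_k=1$ for $\xi_k\le\Lambda^{1/2}$, and $\ell_k=\{1-(\xi_k/\Lambda)^m\}_+$ otherwise. By (3.3), $\hat f-f$ is the sum of

$$T_1=\sum\{(\ell_k-1)\theta_k+\ell_k\xi_k^\gamma\langle\zeta,\phi_k\rangle\}e_k,\qquad T_2=\sum\ell_k\xi_k^\gamma\langle(A_n-A)f,\phi_k\rangle e_k,$$

$$T_3=\sum\ell_k\langle(1-P-R)(g-f),\chi e_k\rangle e_k,\qquad T_4=(1-\chi)(g-f).$$

All the estimates below are uniform over $f\in W$.

Integration by parts gives $\xi_k^m\theta_k=\langle(\chi f)^{(m)},e_{k,m}\rangle$. The functions $(\chi f)^{(m)}-\chi f^{(m)}$ are bounded in $H^1$, so they form a precompact subset of $L^2$. Hence

$$\sum(1-\ell_k)^2\theta_k^2\le\Lambda^{-2m}\sum_{\xi_k>\Lambda^{1/2}}\xi_k^{2m}\theta_k^2\le\Lambda^{-2m}\{L^2+o(1)\}.$$

Since $\int_0^1x^{2\gamma}(1-x^m)^2dx=I_1-I_2$, (3.10) bounds the variance of $T_1$ by

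$$\nu\sum\ell_k^2\xi_k^{2\gamma}\|\phi_k\|^2\le\{K+\varepsilon+o(1)\}\frac\nu\pi\Lambda^{2\gamma+1}(I_1-I_2).$$

By (5.1), therefore, $E\|T_1\|^2\le\{1+\varepsilon/K+o(1)\}r_n^*$.

By (3.6), $\|T_2\|^2=O(\Lambda^{2\gamma+1}/n^2)=o(r_n^*)$. By Theorem 4 and (4.4),

$$E\|g-f\|^2\le C\delta^{-2\gamma-1}r_n^*,\qquad E\|A(g-f)\|^2=o(r_n^*).$$

So (3.8) gives $E\|R(g-f)\|^2=o(r_n^*)$, and

$$E\|T_3\|^2\le\{C\varepsilon^2\delta^{-2\gamma-1}+o(1)\}r_n^*.$$

The pointwise variance bound in (4.4) gives

$$E\|T_4\|^2\le C\big(\delta^{2m}+|\{\chi<1\}|\,\delta^{-2\gamma-1}\big)r_n^*.$$

These constants $C$ do not depend on $\delta$, $\varepsilon$ or $\chi$. Choose $\delta$ small, then $\varepsilon$ small, and then $\chi$ equal to 1 outside a set of small measure. It follows that $\limsup r_n/r_n^*\le1$.

*The lower bound.* Fix $0<\delta,\eta<1$ and $0<\varepsilon<\delta K$, and put $\Lambda=(1-\delta)\Lambda_n$. Use the first system of Lemma 4, restricted to $\eta\Lambda\le\xi_k<\Lambda$. Let $f=\sum\theta_k\phi_k$, where the $\theta_k$ are independent centered normal variables with variances

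$$p_k=s_k\{(\Lambda/\xi_k)^m-1\},\qquad s_k=\nu\xi_k^{2\gamma}.$$

The information matrix for $\theta$ is the matrix of the quadratic form $\|A_nf\|^2/\nu$. By (3.11) it is at most $\{1+o(1)\}\operatorname{diag}(s_k^{-1})$. The posterior covariance is therefore at least $\{1-o(1)\}\operatorname{diag}\{p_ks_k/(p_k+s_k)\}$.

The Bayes risk is the trace of this covariance times the Gram matrix of the $\phi_k$. By (3.10) it is at least

$$\{1-o(1)\}\sum\frac{p_ks_k}{p_k+s_k}\|\phi_k\|^2=\{K_\chi+o(1)\}\frac\nu\pi\Lambda^{2\gamma+1}\int_\eta^1x^{2\gamma}(1-x^m)\,dx.\tag{5.2}$$

It remains to restrict the prior to $W$. By (3.10) and (5.1),

$$\limsup E\|f^{(m)}\|^2\le(1+\varepsilon/K)(1-\delta)^{2m+2\gamma+1}L^2<L^2,\qquad E\|f\|^2=O(\Lambda^{-2m}).$$

Thus the Gaussian quadratic forms $\|f^{(m)}\|^2$ and $\Lambda^{2m}\|f\|^2$ have bounded means. By (3.9) their largest eigenvalues are $O(\Lambda^{2m}\max p_k)=O(\Lambda^{-1})$, so their variances tend to zero. For a large constant $C_0$, the event

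$$\Omega=\{f\in W,\ \|f\|\le C_0\Lambda^{-m}\}$$

therefore has probability tending to 1.

Given any estimate, project it onto the $L^2$ ball of radius $C_0\Lambda^{-m}$. On $\Omega$ this does not increase the loss. Off $\Omega$ the new loss is at most $2C_0^2\Lambda^{-2m}+2\|f\|^2$, and by the Cauchy–Schwarz inequality it contributes $o(\Lambda^{-2m})$ to the expectation. So $r_n$ is at least (5.2) minus $o(r_n^*)$. Let $n\to\infty$, then $\chi\uparrow1$, and then $\varepsilon,\eta,\delta\to0$. Theorem 1 follows.

We turn to Theorem 2(i). On some short interval $\Delta$ of values of $s$, the matrix $M_s(z)$ is constant and annihilates a vector $\sum_{i\ge0}v_iz^i$ with $v_0\ne0$. Index the entries of $v_i$ by the integers $l$ with $\Delta+ld\subset I$, and define

$$Q_iu=\sum_lv_{i,l}\,u(\cdot-ld),\qquad u\in L^2(\Delta).$$

For any $p\geq1$, (3.4) holds with $p$ in place of $\gamma$ and with $\Pi=0$. Take $0\ne\chi\in C_c^\infty(\Delta)$ and $f=\Lambda^{-m-p}\mathcal Q(\chi\sin\Lambda t)$. Then

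$$\|f\|_{H^m}=O(1),\qquad\|f\|\asymp\Lambda^{-m},\qquad\sup_J|Af|=O(\Lambda^{-m-p}).$$

With $\Lambda^{2m+2p}=n$, the two-point bound gives $r_n\ge c_pn^{-m/(m+p)}$. Since $p$ is arbitrary, (i) follows.

Part (ii) is proved by counting dimensions. The set $Z_\alpha$ is compact. Write $X_\delta$ for the closed $\delta$-neighborhood of $X$, which is a finite union of intervals. For small $\delta$ we have $X_{2\delta}\subset(0,1)$, and $G_0=(X_{3\delta}+Z_\alpha)\cap J$ has measure less than $|X|$. Choose a finite union $G\supset G_0$ of disjoint open intervals and $0<\eta<\frac12$ with $(1+4\eta)|G|<|X|$.

For each component of $X_\delta$ choose a smooth cutoff equal to 1 on it, with the supports disjoint and contained in $X_{2\delta}$. Multiply the cutoff by those sine functions of the component, continued to the line, whose frequencies lie in $[\Lambda,2\Lambda]$. All these products span a space $\mathcal V_0$ of dimension $\Lambda|X_\delta|/\pi+O(1)$. For $f\in\mathcal V_0$, the norm $\|f\|$ is comparable to the Euclidean norm of the coefficients, and $\|f^{(m)}\|\le C\Lambda^m\|f\|$. Since the cutoffs are smooth, for every $p$

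$$|\hat f(\xi)|\le C_p(\Lambda+|\xi|)^{-p}\|f\|\qquad\text{if }|\xi|\notin[(1-\eta)\Lambda,(2+\eta)\Lambda],\tag{5.3}$$

where $\hat f$ now denotes the Fourier transform.

Choose $\psi\in C_c^\infty$ supported off $Z_\alpha$ and equal to 1 at all points of $\operatorname{supp}w$ at distance at least $\delta$ from $Z_\alpha$. By a partition of unity, $\widehat{\psi w}(\xi)=O(|\xi|^{-\alpha})$. On $J\setminus G_0$ we have $Af=(\psi w)*f$. Fourier inversion and (5.3) show that there

$$|(Af)(t)|\le C\Lambda^{1/2-\alpha}\|f\|.\tag{5.4}$$

Now take $\chi\in C_c^\infty(G)$ equal to 1 on $G_0$, and expand $\chi\cdot(w*f)$ in the sine functions of the components of $G$. Since $\hat w$ is bounded, (5.3) shows that a coefficient whose frequency $\xi$ is outside $[(1-2\eta)\Lambda,(2+2\eta)\Lambda]$ is $O\{(\Lambda+\xi)^{-p}\|f\|\}$ for every $p$. Require the other coefficients to vanish. These are $(1+4\eta)\Lambda|G|/\pi+O(1)$ linear conditions. They leave a subspace $\mathcal V\subset\mathcal V_0$ of dimension comparable to $\Lambda$, on which (5.4) holds for all $t\in J$.

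Let $f_i$ be an orthonormal basis of $\mathcal V$. By (5.4), $\sum_i(Af_i)(t)^2\le C\Lambda^{1-2\alpha}$. So at least half of the $f_i$ satisfy

$$\sum_k(Af_i)(t_k)^2\le Cn\Lambda^{-2\alpha}.$$

Put $\Lambda^{2m+2\alpha+1}=n$, and form the functions $c\Lambda^{-m-1/2}\sum\pm f_i$ from this half. For small $c$ they all lie in $W$, and two that differ in a single sign have bounded Kullback–Leibler distance. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that the worst-case expected number of wrongly estimated signs is at least $c'\Lambda$. Hence $r_n\ge c''\Lambda^{-2m}$, which proves Theorem 2.
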